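\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\reach}{\mathrm{reach}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{Inoculation against complex contagion in bounded degree graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the inoculation game with threshold $r$, each node of a graph either buys protection or risks infection. An outbreak starts at $r$ random nodes, and an unprotected node becomes infected once $r$ of its neighbors are infected. For $r=1$, the price of anarchy (PoA) of $n$-node graphs of maximum degree $\Delta$ is known to be $O(\sqrt{n\Delta})$. We determine the worst-case PoA for the next two thresholds. For any fixed costs, it is $\Theta(\min\{\Delta^2,n\})$ when $r=2$ and $\Theta(\min\{1+\Delta^3/n,n\})$ when $r=3$. Thus raising the threshold from $1$ to $2$ \emph{increases} the worst-case PoA whenever $n^{1/3}\ll\Delta\ll n$. For fixed $r\ge4$, we show that the answer is $\Theta(1+\Delta^r/n^{r-2})$ in the range $\Delta\le n^{(r-1)/(r+1)}$. For $r\in\{2,3\}$, we also determine the worst-case PoA up to polylogarithmic factors for any larger number of initial infections, provided that protection costs at least as much as infection and $\Delta$ exceeds a constant.
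\end{abstract}

\section{Introduction}

The \emph{inoculation game} of Aspnes, Chang and Yampolskiy~\cite{ACY06} models self-interested protection against an epidemic. Each node of a network may pay $C$ to become immune, and pays $L$ if it is infected. A node that protects itself also protects others, but takes no account of this. The resulting loss is measured by the \emph{price of anarchy} (PoA), which can be linear in the number of nodes $n$.

DiCicco, Poskanzer and Reichman~\cite{DPR23} examined two ways in which the loss might be limited. One is to exclude superspreaders: if all degrees are at most $\Delta$, then the PoA is $O(\sqrt{n\Delta})$, and this is tight. The other is to make the contagion \emph{complex}, so that infection requires two infected neighbors. This lowers the PoA of the star to a constant, but they also found a graph whose PoA is still $\Omega(n)$. That graph has two nodes adjacent to everything else.

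This paper asks what happens when the two restrictions are imposed together. Each makes an outbreak harder to start, so one might expect them to reinforce each other. We consider the following questions.

\begin{itemize}
\item Does a linear PoA at threshold $2$ require nodes of very high degree? We show that degree $\sqrt n$ is enough, and we find the order of the worst-case PoA for every $\Delta$. For a wide range of degrees it is polynomially \emph{larger} than at threshold $1$.

\item What happens at higher thresholds? We settle threshold $3$ for all degrees. For every fixed threshold, we determine the degrees for which the PoA is bounded.

\item How does the answer depend on the number of initial infections? For thresholds $2$ and $3$, we give bounds that match up to polylogarithmic factors when $C\ge L$ and $\Delta$ exceeds a constant.
\end{itemize}

\subsection{Preliminaries}

\subsubsection{Inoculation game with a threshold}

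Fix a threshold $r\ge2$. A set of nodes in a graph $G$ is \emph{closed} if no node outside it has $r$ neighbors inside it. The \emph{closure} $\cl_G(A)$ is the smallest closed set containing $A$. It is obtained from $A$ by repeatedly adding nodes that have $r$ neighbors in the current set.

\begin{definition}[Inoculation game]
The players are the $n$ nodes of a connected graph $G$. Node $i$ inoculates with probability $a_i$, independently of the others, at cost $C>0$. Let $I$ be the set of nodes that inoculate. A set $S$ of $s$ \emph{seeds}, where $r\le s\le n$, is then drawn uniformly from all nodes. The nodes of $\cl_{G-I}(S\setminus I)$ are infected, and each of them pays $L>0$.
\end{definition}

The case $r=s=2$ is the complex contagion game of~\cite{DPR23}. Constants in asymptotic notation may depend on $r$, $C$ and $L$, but not on $n$, $\Delta$ or $s$.

\subsubsection{Nash equilibria and price of anarchy}

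For a profile $a\in[0,1]^n$, let $p_i(a)$ be the probability that $i$ is infected given that it does not inoculate. This does not depend on $a_i$. The individual and social costs are
\[
\cost_i(a)=Ca_i+L(1-a_i)p_i(a),\qquad \cost(a)=\sum_i\cost_i(a).
\]
The profile is a \emph{Nash equilibrium} if $\cost_i(a)=\min\{C,Lp_i(a)\}$ for every $i$.

\begin{definition}[Price of anarchy]
$\poa(G)$ is the largest cost of a Nash equilibrium divided by the smallest cost of any profile. For $\Delta\ge2$, let $\poa_{r,s}(n,\Delta)$ be the maximum of $\poa(G)$ over connected $n$-node graphs of maximum degree at most $\Delta$. We write $\poa_r$ for $\poa_{r,r}$.
\end{definition}

\subsection{Summary of results}

We state the results here with the ideas behind them. Full proofs are in Sections~\ref{sec:upper}--\ref{sec:seeds}.

\subsubsection{Bounding the PoA in terms of the maximum degree}

Define
\[
\Phi_{r,s}(n,\Delta)=\min\left\{\frac ns,\ 1+\frac{s^{r-1}\Delta^r}{n^{r-2}}\right\}.
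\]

\begin{theorem}\label{th:upper}
For all $2\le r\le s\le n$ and all $C,L>0$, we have $\poa_{r,s}(n,\Delta)\le\Phi_{r,s}(n,\Delta)$.
\end{theorem}

\begin{proof}[Proof Idea.]
Nothing spreads unless $r$ seeds have a common neighbor, and the degree bound limits the probability of this event.
\end{proof}

This argument looks wasteful. It treats every first step of the contagion as an infection of the whole graph, and it allows the social optimum to stop all outbreaks almost for free. Our main result is that both can happen in the same graph.

\begin{theorem}\label{th:main}
Fix any $C,L>0$. For all $\Delta\ge2$,
\[
\poa_2(n,\Delta)=\Theta\big(\min\{\Delta^2,\,n\}\big)
\qquad\text{and}\qquad
\poa_3(n,\Delta)=\Theta\big(\min\{1+\Delta^3/n,\,n\}\big).
\]
The lower bounds hold even for the ratio of the \emph{best} Nash equilibrium to the optimum.
\end{theorem}

\begin{proof}[Proof Idea.]
We route outbreaks through a bottleneck of $r$ nodes, which the optimum inoculates. Once all members of a prescribed group of $r$ nodes are infected, one-way gadgets can carry the infection to the bottleneck. The difficulty is to turn $r$ \emph{random} seeds into one of $O(n)$ \emph{prescribed} groups. If the members of a group had the same neighbors, they would infect all of those neighbors, and the optimum would be expensive.

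We therefore give the members disjoint neighborhoods. They must still be infected together, so the seeds have to reach the same destination along $r$ separate routes. Interpolation over a finite field provides such routes, while keeping the outbreak before the bottleneck of constant expected size.
\end{proof}

At $\Delta=\sqrt n$, the PoA is $O(n^{3/4})$ at threshold $1$, yet it can be $\Omega(n)$ at threshold $2$. In general, $\min\{\Delta^2,n\}$ is of smaller order than $\sqrt{n\Delta}$ for $\Delta\ll n^{1/3}$, and of larger order for $n^{1/3}\ll\Delta\ll n$.

\subsubsection{Larger thresholds of infection}

\begin{theorem}\label{th:higher}
Fix $r\ge4$ and $C,L>0$. If $2\le\Delta\le n^{(r-1)/(r+1)}$, then
\[
\poa_r(n,\Delta)=\Theta\big(1+\Delta^r/n^{r-2}\big).
\]
The lower bound again holds for the best Nash equilibrium.
\end{theorem}

Since $(r-1)/(r+1)>1-2/r$ and $\poa_r$ is nondecreasing in $\Delta$, the three theorems above have the following consequence.

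\begin{cor}
Fix $r\ge2$ and $C,L>0$, and let $\Delta=\Delta(n)\ge2$. Then $\poa_r(n,\Delta)=O(1)$ if and only if $\Delta=O(n^{1-2/r})$.
\end{cor}

For $r\ge4$, we do not know whether Theorem~\ref{th:upper} is tight for all $\Delta$.

\subsubsection{Larger numbers of seeds}

Let $\ex(N,H,H')$ be the largest number of copies of $H$ in an $N$-node graph with no copy of $H'$. Consider the following statement about $r$:
\begin{equation}\label{eq:hyp}
\text{there is a constant $t$ such that }\ \ex(N,K_{r+1,r^2},K_{r,t})=\Omega(N^r).
\end{equation}
Janzer, Longbrake and Yepremyan~\cite{JLY26} proved that $\ex(N,K_{a,b},K_{r,t})=\Theta(N^r)$ whenever $r\in\{2,3\}$, $r<a\le b$ and $t$ is sufficiently large. So (\ref{eq:hyp}) holds for $r=2$ and $r=3$. To our knowledge it is open for $r\ge4$.

\begin{theorem}\label{th:seeds}
Fix $C\ge L$, and let $r$ be $2$, $3$, or any larger integer satisfying (\ref{eq:hyp}). There are constants $\Delta_0$ and $c$ such that, for all $\Delta\ge\Delta_0$ and $r\le s\le n$,
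\[
\poa_{r,s}(n,\Delta)=\Omega\big(\Phi_{r,s}(n,\Delta)/\log^c n\big).
\]
\end{theorem}

\begin{proof}[Proof Idea.]
We use the same bottleneck. In front of it we place random induced subgraphs of the graphs in (\ref{eq:hyp}). These are sparse enough that logarithmically many seeds almost never infect more than logarithmically many nodes.
\end{proof}

Under these assumptions, the worst-case PoA at threshold $2$ is $\min\{s\Delta^2,n/s\}$ up to polylogarithmic factors. For example, with $\sqrt n$ seeds, graphs of constant degree can have PoA $n^{1/2-o(1)}$.

\subsection{Related work}

The game and its linear worst-case PoA at threshold $1$ come from~\cite{ACY06}. Chen, David and Kempe~\cite{CDK10} asked how the PoA depends on graph parameters, and stated the bound $\sqrt{n\Delta}$ that was later proved in~\cite{DPR23}. Kumar et al.~\cite{KRSS10} limited the distance that an infection travels, and obtained the bound $\Delta+1$ for distance one. The closest work to ours is the pair of threshold-$2$ examples in~\cite{DPR23}. We know of no earlier bound on the PoA in terms of the degree for any threshold $r\ge2$.

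The infection rule is that of bootstrap percolation~\cite{CLR79,JLTV12}. Stopping such a contagion by deleting nodes or edges has been studied as an optimization problem~\cite{KKMRR15,MR22}. Gadgets that pass an infection in only one direction are standard in hardness proofs for threshold processes; see, for example,~\cite{KLV17}.

Our algebraic constructions draw on two sources. The graph in Section~\ref{sec:poly} records the consistency of the rows and columns of a bivariate polynomial, a device from verifiable secret sharing~\cite{BGW88}. The graph in Section~\ref{sec:cap} is a point--hyperplane incidence graph built from a classical cap. Incidence graphs of this kind were recently used to obtain $K_{r,t}$-free graphs with many large complete bipartite subgraphs, by Pohoata, Tidor and Yu~\cite{PTY26} for $r=2$ and in~\cite{JLY26} for $r\in\{2,3\}$; see also~\cite{Tar26,HHW26,WYZ26}. We claim no novelty for the abundance of these subgraphs. Excluding $K_{r,t}$ limits only one round of contagion, however, and Theorem~\ref{th:main} needs a bound on the entire closure. We therefore give self-contained constructions and prove that bound directly.

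\section{The upper bound}\label{sec:upper}

\begin{proof}[\textbf{Proof of Theorem \ref{th:upper}}]
A node that does not inoculate is infected if it is a seed. If it is infected without being a seed, then some node has $r$ seeds among its neighbors. Any $r$ given nodes are all seeds with probability at most $(s/n)^r$. Hence every profile satisfies
\begin{equation}\label{eq:risk}
\frac sn\ \le\ p_i(a)\ \le\ \min\left\{1,\ \frac sn+n\Delta^r\Big(\frac sn\Big)^r\right\}=\frac sn\,\Phi_{r,s}(n,\Delta).
\end{equation}
So each node pays at least $\min\{C,Ls/n\}$ in every profile. In an equilibrium it pays $\min\{C,Lp_i(a)\}$, which is at most $\Phi_{r,s}(n,\Delta)\min\{C,Ls/n\}$ because $\Phi_{r,s}\ge1$.
\end{proof}

\section{Routing outbreaks through a bottleneck}\label{sec:bottleneck}

This section reduces our lower bounds to finding bipartite graphs with many copies of $K_{r+1,r^2}$ and small closures.

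\begin{definition}[Rich set]
Let $B$ be a bipartite graph with sides $X$ and $Y$. An $r$-set $A\subseteq X$ is \emph{rich} if, for some $x\in X\setminus A$, the nodes of $A\cup\{x\}$ have at least $r^2$ common neighbors.
\end{definition}

\subsection{The construction}

Suppose $B$ has $m$ nodes, maximum degree $d$, and $R\ge1$ rich sets. Put $\kappa=r+2r^2$. For $n\ge4\kappa m$, set
\[
k=\left\lfloor\frac n{4\kappa m}\right\rfloor,\qquad
\nu=\left\lfloor\frac n{2\kappa}\right\rfloor,\qquad
b=\lceil\sqrt m\,\rceil,\qquad
\ell=\lceil\log_b n\rceil=O\left(\frac{\log n}{\log m}\right).
\]
We build a graph $G(B,n)$ in four steps.

\paragraph{1. Terminals and colors.} Choose a set $T\subseteq X$ of \emph{terminals}, and give each node of $Y$ a color in $\{1,\dots,r\}$. An $r$-set $A\subseteq X\setminus T$ \emph{fires} if, for some $x\in T$, the nodes of $A\cup\{x\}$ have at least $r$ common neighbors of each color. If $T$ and the coloring are uniformly random, each rich set fires with probability at least $2^{-r-1}r^{-r^2}$. Fix a choice for which at least this fraction of the rich sets fire.

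\paragraph{2. Sites and arcs.} Take disjoint copies $B_1,\dots,B_k$ of $B$. Add an \emph{in-tree} whose leaves are the terminals of all the copies, with arcs directed toward a new root $o$. We require depth at most $\ell$, at most $b$ children per vertex, and no more non-leaves than leaves. Such a tree is obtained from the complete $b$-ary tree of depth $\ell$ by pruning surplus leaves and suppressing non-root vertices with one child. Also add a binary \emph{out-tree} of depth $O(\log n)$, with root $o$ and $\nu$ further vertices, whose arcs are directed away from $o$. The vertices of the copies and the two trees are called \emph{sites}. There are at most $2km+\nu$ of them.

\paragraph{3. Cells and relays.} Each non-terminal site of a copy remains a single node, and edges between such sites are kept. Each vertex $z$ of either tree, including each terminal, is replaced by a \emph{cell} of $r$ nodes $z_1,\dots,z_r$. For a terminal $x$, the node $x_j$ is joined to those neighbors of $x$ that have color $j$. For every arc $z\to z'$ and every $j\le r$, add $r$ \emph{relays}, each joined to $z_1,\dots,z_r$ and to $z'_j$.

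The \emph{home} of a relay is the tail of its arc. The home of any other node is the site it came from. At most two arcs leave a site, so each site is home to at most $\kappa$ nodes. Hence we have used at most $\kappa(2km+\nu)\le n$ nodes.

\paragraph{4. Padding.} All cells and relays lie in one component. Delete the other components. Then attach a path to $o_1$ so that there are exactly $n$ nodes. The nodes of this path have no home.

\begin{lemma}\label{lem:spread}
$G(B,n)$ is connected, has maximum degree at most $d+rb+2r^2+1$, and contains $\Omega(nR/m)$ firing sets. If nobody inoculates and the seeds include a firing set, then at least $\nu$ nodes are infected.
\end{lemma}

\begin{proof}
A cell node has at most $r$ neighbors for each incoming arc and $r^2$ for each outgoing arc, which gives the degree bound. A firing set is connected to a cell, so it survives Step~4. This gives $\Omega(kR)$ firing sets.

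An infected firing set infects all its common neighbors. For some terminal $x$, these include $r$ neighbors of each of $x_1,\dots,x_r$, so the whole cell of $x$ is infected. A fully infected cell infects the relays on its outgoing arcs, and they infect the cells at the heads of these arcs. The infection therefore reaches the cell of $o$, and then every cell of the out-tree.
\end{proof}

\subsection{Inoculating the bottleneck}

Let $a^o$ be the profile in which exactly the $r$ nodes of the cell of $o$ inoculate. For a site $z$, let $\reach(z)$ consist of $z$ and the sites reachable from it along arcs that do not enter $o$. If $z$ is not in the out-tree, then $|\reach(z)|\le\ell$. If $z$ is in the out-tree, including the case $z=o$, then $\reach(z)$ is the subtree rooted at $z$.

\begin{lemma}\label{lem:contain}
Let $H$ be the set of homes of the $s$ seeds. Obtain $H'$ from $H$ by replacing $H\cap B_i$ with $\cl_{B_i}(H\cap B_i)$ for every $i$. Under $a^o$, the number of infected nodes is at most
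\[
2s+\kappa\sum_{z\in H'}|\reach(z)|.
\]
\end{lemma}

\begin{proof}
Delete the cell of $o$. The padding path becomes a separate component. A non-seed on it can be infected only if both its neighbors are seeds, so at most $2s$ of its nodes are infected.

Let $W=\bigcup_{z\in H'}\reach(z)$, and let $\widehat W$ be the set of remaining nodes whose home is in $W$. This set contains all remaining seeds off the path, so it suffices to show that it is closed. Consider a remaining node $v$ with home $z\notin W$.

If $v$ is a relay on an arc $z\to z'$, then its only possible neighbor in $\widehat W$ is one node of the cell of $z'$.

Otherwise $z\ne o$. A relay adjacent to $v$ has as its home either $z$ or the tail of an arc entering $z$. Neither is in $W$, since $z\notin W$. Any other neighbors of $v$ come from the copy $B_i$ containing $z$, if there is one. Their homes are neighbors of $z$ in $B_i$, and these homes are \emph{distinct}, because a node of $Y$ is adjacent to at most one node of each cell. No arc enters $B_i$, so $W\cap B_i=\cl_{B_i}(H\cap B_i)$ is closed in $B_i$. Thus $v$ has fewer than $r$ neighbors in $\widehat W$.
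\end{proof}

\begin{lemma}\label{lem:transfer}
Let $s=r$. Suppose $B$ has $m$ nodes, maximum degree $O(m^{1-1/r})$ and $\Omega(m^r)$ rich sets, and that the closure of a uniformly random $r$-set of its nodes has expected size at most $\sigma$. There is a constant $\delta>0$ such that, for $n\ge m/\delta$, the graph $G(B,n)$ has the following properties.
\begin{enumerate}
\item Its maximum degree is $O(m^{1-1/r})$.
\item Its only Nash equilibrium is the profile in which nobody inoculates, and this profile costs $\Omega(m^{r-1}/n^{r-2})$.
\item $\cost(a^o)=O\big(1+\ell\sigma(m/n)^{r-1}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:spread} gives the first property. Write $D$ for the maximum degree, so that $D^r=O(m^{r-1})$. By (\ref{eq:risk}), every profile has
\[
p_i(a)=O\big(1/n+(m/n)^{r-1}\big)=O(\delta).
\]
For small $\delta$ this is less than $C/L$, so not inoculating is strictly dominant. There are $\Omega(nm^{r-1})$ firing sets, so the seeds form one with probability $\Omega((m/n)^{r-1})$. In that case $\Omega(n)$ nodes are infected. This proves the second property.

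Now consider $a^o$, and delete the cell of $o$. At most $r$ nodes are infected unless all $r$ seeds remain and have a common neighbor. Call a remaining node \emph{outer} if it lies on the padding path or has its home in the out-tree, and \emph{inner} otherwise. No edge joins an inner node to an outer node. The seed sets with a common neighbor are therefore of three kinds.

\begin{itemize}
\item \emph{The seeds are outer.} Outer nodes have bounded degree, so there are $O(n)$ such sets. Each infects at most $n$ nodes.

\item \emph{The seeds are inner, and $H$ is not an $r$-subset of a single copy.} Every $H\cap B_i$ has fewer than $r$ elements and so is closed. By Lemma~\ref{lem:contain}, $O(\ell)$ nodes are infected. There are at most $nD^r=O(nm^{r-1})$ such sets.

\item \emph{$H$ is an $r$-subset of a single copy $B_i$.} Then $O(\ell\,|\cl_{B_i}(H)|)$ nodes are infected. Each $H$ arises from at most $\kappa^r$ seed sets. The total over all these seed sets is $O(\ell km^r\sigma)=O(\ell\sigma nm^{r-1})$.
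\end{itemize}
The expected number of infected nodes is thus at most
\[
r+\binom nr^{-1}O\big(n^2+\ell\sigma nm^{r-1}\big)=O\big(1+\ell\sigma(m/n)^{r-1}\big).
\]
The inoculations add $rC$ to the cost.
\end{proof}

\section{PoA in terms of maximum degree}\label{sec:lower}

We now construct the graphs $B$ and prove Theorems~\ref{th:main} and~\ref{th:higher}.

\subsection{Rows and columns of a polynomial}\label{sec:poly}

\begin{lemma}\label{lem:poly}
For every $r\ge2$ and every prime power $q\ge r^2$, there is a graph $B$ satisfying the hypotheses of Lemma~\ref{lem:transfer} with $m=\Theta(q^r)$ and $\sigma=O(q^{r-1})$. For $r=2$, one can take $\sigma=O(1)$.
\end{lemma}

\begin{proof}
Choose sets of \emph{labels} $J_X,J_Y\subseteq\F_q$ with $|J_X|=r+1$ and $|J_Y|=r^2$. Let $\mathcal P$ be the set of polynomials over $\F_q$ of degree less than $r$. The sides of $B$ are disjoint copies of $X=J_X\times\mathcal P$ and $Y=J_Y\times\mathcal P$. Join $(\alpha,f)\in X$ to $(\beta,g)\in Y$ when
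\[
f(\beta)=g(\alpha).
\]
There are $(r+1+r^2)q^r$ nodes, each of degree at most $r^2q^{r-1}$.

For a polynomial $\varphi(u,v)$ of degree less than $r$ in each variable, let
\[
V_\varphi=\{(\alpha,\varphi(\alpha,\cdot)):\alpha\in J_X\}\ \cup\ \{(\beta,\varphi(\cdot,\beta)):\beta\in J_Y\}.
\]
This set spans a copy of $K_{r+1,r^2}$. It is also closed. Indeed, if $(\beta,g)\in Y$ has $r$ neighbors in $V_\varphi$, then $g$ agrees with $\varphi(\cdot,\beta)$ at $r$ points, so the two polynomials are equal. The same argument applies to $X$.

By interpolation, any $r$ nodes on one side with distinct labels lie in some $V_\varphi$. So all $(r+1)q^{r^2}$ such subsets of $X$ are rich.

Now let $A$ be any $r$-set of nodes. If $A$ has no common neighbor, it is closed. If it lies on one side and has distinct labels, its closure has at most $r+1+r^2$ nodes. In the remaining case, up to exchanging the roles of the sides, $A$ contains distinct nodes $(\alpha,f)$ and $(\alpha,f')$ with $f(\beta)=f'(\beta)$ for some $\beta\in J_Y$. This happens for an $O(1/q)$ fraction of the sets $A$. Bounding their closures by $m$ gives $\sigma=O(q^{r-1})$.

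When $r=2$, such a pair $A$ is contained in the set
\[
\{(\alpha,h)\in X:h(\beta)=f(\beta)\}\ \cup\ \{(\beta,g)\in Y:g(\alpha)=f(\beta)\},
\]
which has $2q$ nodes. Suppose $(\beta',g)\in Y$ has two neighbors $(\alpha,h)$ and $(\alpha,h')$ in this set. The distinct polynomials $h,h'$ have degree at most one and agree at both $\beta$ and $\beta'$. Hence $\beta'=\beta$ and $g(\alpha)=f(\beta)$, so $(\beta',g)$ is in the set. The same argument applies to $X$, so the set is closed. This gives $\sigma=O(1+2q\cdot q^{-1})=O(1)$.
\end{proof}

\subsection{Points and hyperplanes}\label{sec:cap}

For $r=3$, we need to control the closure of every triple, so we use a different graph. Let $q=16^j$ with $j\equiv1\pmod 6$. Fix a quadratic form $Q(x,y)=x^2+xy+\omega y^2$ that is irreducible over $\F_{16}$. As $j$ is odd, $Q$ vanishes on $\F_q^2$ only at the origin. As $q\equiv2\pmod 7$, the only seventh root of unity in $\F_q$ is $1$. Define
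\[
P=\{(1,x,y,Q(x,y),z,z^8):x,y,z\in\F_q\}\subseteq\F_q^6 .
\]
This is the product of an affine elliptic quadric and an affine translation oval. We use the following form of the Lang--Weil theorem~\cite{LW54}: a fixed absolutely irreducible variety of dimension $e$ over $\F_{16}$ has $(1+o(1))q^e$ points over $\F_q$.

\begin{lemma}\label{lem:capset}
For all sufficiently large $q$ as above, the following hold.
\begin{enumerate}
\item Any three distinct vectors of $P$ are linearly independent.
\item Every hyperplane through the origin contains at most $8q^2$ vectors of $P$.
\item The span of a uniformly random triple from $P$ contains $O(1)$ vectors of $P$ in expectation.
\item A constant fraction of the $3$-dimensional subspaces of $\F_q^6$ contain at least $9$ vectors of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first coordinates are all $1$ and the characteristic is $2$. So a dependence among distinct vectors has the form $p_3=p_1+\theta(p_1+p_2)$ with $\theta\notin\{0,1\}$. Comparing the fourth and sixth coordinates gives
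\[
(\theta^2+\theta)\,Q(x_1+x_2,\,y_1+y_2)=0
\qquad\text{and}\qquad
(\theta^8+\theta)(z_1+z_2)^8=0 .
\]
The coefficients $\theta^2+\theta$ and $\theta^8+\theta$ are nonzero, so $p_1=p_2$, a contradiction. The second equation alone shows that three vectors $(1,z_i,z_i^8)$ with distinct $z_i$ are independent.

(2) A nonzero linear form restricts to a nonzero polynomial of degree at most $8$ in $x,y,z$. By the Schwartz--Zippel lemma, this has at most $8q^2$ zeros.

(3) For a $3\times3$ matrix $M$, consider the $3$-dimensional subspace
\[
F_M=\{w\in\F_q^6:(w_2,w_3,w_4)^{\top}=M(w_1,w_5,w_6)^{\top}\}.
\]
Put $\lambda_i(z)=M_{i1}+M_{i2}z+M_{i3}z^8$. The vectors of $P\cap F_M$ correspond bijectively to the roots in $\F_q$ of
\[
h_M(z)=Q(\lambda_1(z),\lambda_2(z))+\lambda_3(z),
\]
a polynomial of degree at most $16$. Suppose $h_M$ is the zero polynomial. Its coefficient of $z^{16}$ is $Q(M_{13},M_{23})$, so $M_{13}=M_{23}=0$. Its coefficient of $z^2$ is then $Q(M_{12},M_{22})$, so $M_{12}=M_{22}=0$. In this case all vectors of $P\cap F_M$ have the same $(x,y)$.

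A triple with distinct $z$-coordinates spans some $F_M$, by the last sentence of (1). Unless its three vectors have the same $(x,y)$, its span therefore contains at most $16$ vectors of $P$. This covers all but an $O(1/q)$ fraction of the triples. The span of any triple contains at most $q+2$ vectors of $P$, since by (1) they form a set with no three collinear points in a projective plane of order $q$. This proves (3).

(4) Let $\mathcal V$ be the variety over $\F_{16}$ consisting of the tuples $(M,z_1,\dots,z_9)$ such that
\[
h_M(z_1)=\dots=h_M(z_9)=0,\qquad Q(M_{13},M_{23})\ne0,\qquad z_1,\dots,z_9\text{ are distinct}.
\]
Taking $\lambda_1=z^8$, $\lambda_2=0$ and $\lambda_3=z$ gives $h_M=z^{16}+z$. Together with nine distinct elements of $\F_{16}$, this is an $\F_{16}$-point of $\mathcal V$. At this point the Jacobian of the nine equations with respect to $z_1,\dots,z_9$ is the identity. So $\mathcal V$ is smooth of dimension $9$ there, and the point lies on exactly one absolutely irreducible component. That component is Galois-invariant, hence defined over $\F_{16}$.

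By Lang--Weil, $\mathcal V$ has $\Omega(q^9)$ points over $\F_q$. Each $M$ occurs in at most $16^9$ of them. Thus $\Omega(q^9)$ of the subspaces $F_M$ contain nine vectors of $P$, and $\F_q^6$ has only $O(q^9)$ subspaces of dimension $3$.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $r=3$. For all sufficiently large $q$ as above, there is a graph $B$ satisfying the hypotheses of Lemma~\ref{lem:transfer} with $m=2q^3$ and $\sigma=O(1)$.
\end{lemma}

\begin{proof}
For $g\in\mathrm{GL}_6(\F_q)$, take disjoint copies of $X=P$ and $Y=gP$. Join $x\in X$ to $y\in Y$ when $x\cdot y=0$. By Lemma~\ref{lem:capset}(2), all degrees are at most $8q^2$.

If $g$ is uniformly random and $F$ is a fixed $3$-dimensional subspace, then $g^{-1}F^\perp$ is a uniformly random $3$-dimensional subspace. By Lemma~\ref{lem:capset}(4), we can therefore fix $g$ so that $\Omega(q^9)$ subspaces $F$ satisfy both $|X\cap F|\ge9$ and $|Y\cap F^\perp|\ge9$. For such an $F$, every triple in $X\cap F$ is rich and spans $F$. This gives $\Omega(m^3)$ rich sets.

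For any $3$-dimensional $F$, the set $(X\cap F)\cup(Y\cap F^\perp)$ is closed. Indeed, any three of its nodes in $X$ span $F$, so their common neighbors lie in $F^\perp$, and likewise with the sides exchanged. Hence a triple $A\subseteq X$ with span $F$ satisfies
\[
|\cl_B(A)|\le|X\cap F|+|Y\cap F^\perp|.
\]
The first term has average $O(1)$ by Lemma~\ref{lem:capset}(3). The second is the number of common neighbors of $A$, whose average is at most $q^3\binom{8q^2}3/\binom{q^3}3=O(1)$. Triples in $Y$ are handled in the same way. A triple that meets both sides is already closed.
\end{proof}

\subsection{Choosing the parameters}

\begin{proof}[\textbf{Proof of Theorems \ref{th:main} and \ref{th:higher}}]
The upper bounds follow from Theorem~\ref{th:upper}. Put $\Delta_*=\min\{\Delta,n^{1-1/r}\}$. In each case we need a graph on which every equilibrium costs $\Omega(1+\Delta_*^r/n^{r-2})$ times the optimum.

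Take $B$ from Lemma~\ref{lem:cap} if $r=3$, and from Lemma~\ref{lem:poly} otherwise. Let $q$ be the largest value allowed by that lemma with $q^{r-1}\le\eta\Delta_*$, where $\eta\in(0,1)$ is a small constant. If there is no such value, then $\Delta_*=O(1)$. The required ratio is then a constant, and a path suffices because no profile costs less than the optimum.

Otherwise $q^{r-1}=\Theta(\Delta_*)$, since consecutive allowed values have bounded ratio. For small $\eta$, we have $m\le\delta n$ and $G(B,n)$ has maximum degree at most $\Delta$. By Lemma~\ref{lem:transfer}, its unique equilibrium costs $\Omega(\Delta_*^r/n^{r-2})$. It remains to show that $\cost(a^o)=O(1)$.

The function $u/\ln u$ is increasing for $u\ge3$, so
\begin{equation}\label{eq:log}
\frac{\log n}{\log u}\cdot\frac un\le1\qquad\text{for }3\le u\le n.
\end{equation}
If $r\in\{2,3\}$, then $\sigma=O(1)$, and (\ref{eq:log}) with $u=m$ gives $\ell\sigma(m/n)^{r-1}=O(1)$.

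If $r\ge4$, the assumption on $\Delta$ gives $q^{r+1}\le n$. Also $\ell=O(\log n/\log q^{r+1})$. So (\ref{eq:log}) with $u=q^{r+1}$ gives
\[
\ell\sigma(m/n)^{r-1}=O\big(\ell\,(q^{r+1}/n)^{r-1}\big)=O(1).\qedhere
\]
\end{proof}

\section{Larger numbers of seeds}\label{sec:seeds}

In this section we prove Theorem~\ref{th:seeds}. We may assume that $n$ is large, and we put $\tau=\lceil\log_2n\rceil$. Call a set of at most $\tau$ nodes of $B$ \emph{bad} if its closure has at least $2\tau$ nodes.

\begin{lemma}\label{lem:sparse}
Assume (\ref{eq:hyp}), and let $\tau^3\le\mu\le n$. There is a bipartite graph $B$ with $m\in[\mu/2,2\mu]$ nodes, maximum degree $O(\mu^{1-1/r})$, and at least $\mu^r/\tau^{O(1)}$ rich sets, in which the number of bad $j$-sets is at most $\mu^j/n^2$ for every $1\le j\le\tau$.
\end{lemma}

\begin{proof}
Let $t$ be as in (\ref{eq:hyp}), and put $\Lambda=t(2\tau)^r$. Choose $\varepsilon$ between $\tau/(96\Lambda)$ and $\tau/(48\Lambda)$ so that $N=\mu/\varepsilon$ is an integer. Note that $\varepsilon=\Theta(\tau^{1-r})$. Let $\Gamma$ be an $N$-node $K_{r,t}$-free graph with $\Omega(N^r)$ copies of $K_{r+1,r^2}$.

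We first bound the degrees. Every $r$-set has fewer than $t$ common neighbors. So $r$ nodes on one side of a copy leave only $O(1)$ choices for the other side, and then for the whole copy. In particular, each node lies in $O(N^{r-1})$ copies. Moreover, $\sum_v\binom{\deg v}r\le t\binom Nr$, so only $O(N/c_1^r)$ nodes have degree above $c_1N^{1-1/r}$. For a large constant $c_1$, deleting the edges at these nodes destroys at most half of the copies. Next, keep only the edges across a random bipartition $(X,Y)$. For some bipartition, a constant fraction of the copies survive with their smaller side in $X$. We may thus assume that $\Gamma$ is bipartite, has maximum degree at most $c_1N^{1-1/r}$, and has $\Omega(N^r)$ rich sets.

Let $B$ be the subgraph induced by retaining each node independently with probability $\varepsilon$. Expected degrees are at most $c_1\mu^{1-1/r}$, and $\mu^{1-1/r}\ge\tau^{3/2}$. By Chernoff's bound, with probability $1-n^{-\omega(1)}$ we have $m\in[\mu/2,2\mu]$ and all degrees are at most $6c_1\mu^{1-1/r}$.

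Fix a set $A$ of $j\le\tau$ nodes of $\Gamma$, and condition on its being retained. Start a list with $A$. Repeatedly take an untested node outside the list that has $r$ neighbors in it, test whether that node is retained, and add it if so. Stop when there is no such node or the list has $2\tau$ entries. Every tested node is a common neighbor of $r$ entries of the final list, so at most $\Lambda$ tests are made. If $A$ is bad, at least $\tau$ tests succeed. This has probability at most
\[
\binom\Lambda\tau\varepsilon^\tau\le\left(\frac{e\Lambda\varepsilon}\tau\right)^\tau\le16^{-\tau}\le n^{-4}.
\]
The expected number of bad $j$-sets is therefore at most $\mu^jn^{-4}$. By Markov's inequality, the required bounds hold for all $j$ except with probability $\tau/n^2$.

Let $\mathcal E$ be the event that the bounds on size, degrees and bad sets all hold, and let $R$ be the number of rich sets of $B$. A rich set of $\Gamma$ remains rich if $r+1+r^2$ specified nodes are retained. Hence $\E R=\Omega(\varepsilon^{r^2+1}\mu^r)$. The outcomes outside $\mathcal E$ contribute at most
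\[
(2\mu)^r\Pr(\overline{\mathcal E})+N^r\Pr(m>2\mu)=O(\mu^r/n)
\]
to this expectation. So some outcome in $\mathcal E$ has $R=\Omega(\varepsilon^{r^2+1}\mu^r)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:seeds}}]
Put $\mu=\eta\min\{\Delta^{r/(r-1)},\,n/s\}$ for a small constant $\eta\le1/(4\kappa)$. If $\mu\ge\tau^3$, take $B$ from Lemma~\ref{lem:sparse}. Otherwise take $B=K_{r+1,r^2}$, with $X$ the smaller side. In both cases $n\ge4\kappa m$, $m\ge\mu/\tau^3$ and $ms=O(n)$, and $B$ has at least $m^r/\tau^{O(1)}$ rich sets. If $\eta$ is small and $\Delta_0$ is large, then $G(B,n)$ has maximum degree at most $\Delta$.

\medskip
\emph{The equilibrium.} Since $C\ge L$, the profile in which nobody inoculates is a Nash equilibrium. Let $Z$ count the firing sets contained in $S$. A given $r$-set lies in $S$ with probability $\Omega((s/n)^r)$. So by Lemma~\ref{lem:spread},
\[
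\E Z\ge s^r(m/n)^{r-1}/\tau^{O(1)}.
\]
For disjoint sets, the events of being contained in $S$ are negatively correlated. A given firing set meets at most $\binom ri m^{r-i}$ firing sets in exactly $i\ge1$ nodes. Conditional on its lying in $S$, each of these does so with probability at most $(s/n)^{r-i}$. As $ms=O(n)$, we obtain $\E Z^2\le\E Z\,(\E Z+O(1))$. Therefore
\[
\Pr(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}=\Omega(\min\{1,\E Z\}).
\]
By Lemma~\ref{lem:spread}, the equilibrium costs at least $n\min\{1,s^r(m/n)^{r-1}\}/\tau^{O(1)}$.

\medskip
\emph{The optimum.} We bound $\cost(a^o)$ using Lemma~\ref{lem:contain}. Any $j$ given sites all lie in $H$ with probability at most $(\kappa s/n)^j$. The sizes of the rooted subtrees of the out-tree sum to $O(n\tau)$. So the out-tree contributes $O(s\tau)$ in expectation to the sum in that lemma. The non-leaves of the in-tree other than $o$ contribute at most $s\ell$. The copies contribute at most
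\[
\ell\sum_{i=1}^k|\cl_{B_i}(H\cap B_i)|.
\]
If $B=K_{r+1,r^2}$, this is $O(\ell s)$. Otherwise, $\kappa s\mu/n\le1/4$, and so for each $i$,
\[
\Pr(|H\cap B_i|>\tau)\le\left(\frac{2\mu\kappa s}n\right)^\tau\le\frac1n,
\qquad
\Pr(H\cap B_i\text{ is bad})\le\sum_{j=1}^\tau\frac{\mu^j}{n^2}\left(\frac{\kappa s}n\right)^j\le\frac1n.
\]
The closures in copies where one of these events occurs have expected total size at most $km\cdot2/n\le2$. Each other copy has a closure of size less than $2\tau$, and at most $s$ copies meet $H$. Since $\ell=O(\tau)$, we conclude that $\cost(a^o)=O(s\tau^2)$.

\medskip
Dividing the two costs and using $m\ge\mu/\tau^3$ gives
\[
\poa(G(B,n))\ \ge\ \frac1{\tau^{O(1)}}\min\left\{\frac ns,\ \frac{(sm)^{r-1}}{n^{r-2}}\right\}
\ \ge\ \frac1{\tau^{O(1)}}\min\left\{\frac ns,\ \frac{s^{r-1}\Delta^r}{n^{r-2}}\right\}.
\]
Together with $\poa(G(B,n))\ge1$, this proves the theorem.
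\end{proof}

\end{document}
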